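# The Exact Exponent of Stabilization through Switching in Over-Actuated Systems with Untrusted Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-actuated plant can survive the misbehavior of some actuators, but its state may grow greatly before the controller finds reliable ones. We determine this growth for linear plants in which an unknown set of actuators, from a known family, drives unmodeled dynamics of $\ell_2$-gain $\eta$. These dynamics may vary in time and have arbitrary memory. Let $\chi\ge2$ be the least number of stabilizing actuating modes such that every possible fault set misses one of them, and let $\chi_c\in(\chi-1,\chi]$ be its circular relaxation. For every such plant, the best closed-loop $\ell_2$-gain of a deterministic controller is $\Theta(\eta^{\chi_c})$ as $\eta\to\infty$. If the noise energy is known, the exponent is $\chi-1$. It is $\chi$ if the noise is Gaussian, the optimal LQ gain uses every actuator, and regret must be sublinear when no fault acts. The lower bounds hold even for a known plant. Switching between modes attains them, knowing of the plant only its list of stabilizing modes and a bound on their constants. With $n$ states and $f$ faults, the largest value of $\chi$ is $\binom{n+f}{f}$, and every rational number $\ge2$ occurs as $\chi_c$.

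## 1. Introduction

A controller that starts without a stabilizing gain must accept a transient that can be exponential in the dimension (Chen and Hazan, 2021). For plants with $n$ states and $d$ actuators, Chekan, Azizzadenesheli and Langbort (2021) proposed to reduce it by exploring in an *actuating mode*, a subset of $d_i$ actuators, and switching to the full set later. They report a state bound of order $(n+d_i)^{n+d_i}$ together with $\sqrt T$ regret. Their choice of mode rests on a comparison of upper bounds. It leaves open when switching is better than every other strategy, and which modes should then be used.

We answer these questions in the situation for which redundant actuators are often installed: some of them do not follow the model, and the controller does not know which. The faulty actuators feed an arbitrary causal operator of gain at most $\eta$, the usual uncertainty description of robust control. Table 1 places the result among earlier bounds.

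**Table 1. Overview of prior works**

| Work | Unmodeled dynamics | Transient or gain | Matching lower bound |
|---|---|---|---|
| Chekan et al. (2021) | none | $\mathcal O((n+d_i)^{n+d_i})$ | no |
| Chen and Hazan (2021) | none | exponential in system size | up to logarithms in the exponent |
| Cusumano and Poolla (1988), as analyzed by Chen et al. (2022) | driven by the state | doubly exponential in dimension | no |
| Chen et al. (2022), square invertible $B$ | driven by the state, gain $\mathcal O(n^{-1/2})$ | $2^{\tilde{\mathcal O}(n)}$ | up to logarithms in the exponent |
| This paper | driven by an unknown set of actuators | $\Theta(\eta^{\chi_c})$ as $\eta\to\infty$ | exact exponent, plant by plant |

A controller could test actuators one at a time, mix them, or encode information in its inputs. We show that none of this improves the exponent of a periodic schedule of modes, run on a clock that measures the logarithm of the energy spent so far. The best period is a circular chromatic number, so the exponent need not be an integer. It can also be exponentially large. With two actuators per state and one faulty actuator in each pair, the peak is doubly exponential in $n$ already at $\eta=16$, even for randomized controllers. Chen et al. (2022) asked whether their singly exponential gain survives misspecification in the inputs. For over-actuated plants with faults of this size and unknown location, it does not.

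Switching among candidate controllers is classical (Cusumano and Poolla, 1988). Li et al. (2023) give regret bounds for it that are exponential in the number of destabilizing candidates. Kanellopoulos and Vamvoudakis (2020) switch between actuating modes as a defense against attacks, and Tao et al. (2004) and Berger (2019) compensate structured actuator faults. These works do not identify the best gain over all controllers. Exact minimax solutions are known for some single-input and scalar problems with parametric uncertainty (Rantzer, 2026; Ho, 2026).

We borrow several tools.

- The inner loop combines consistent models (Ho et al., 2021), the determinant argument of Abbasi-Yadkori and Szepesvári (2011), and the energy budgets of Chen et al. (2022).
- The faults in our lower bounds are in the spirit of the necessity proofs for time-varying small-gain theorems (Shamma, 1994).
- Circular colorings are due to Vince (1988). Their link to periodic scheduling is studied by Yeh and Zhu (2005).
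- Algorithm 3 uses the growing probes of Chen and Hazan (2021), maximal-volume bases (Awerbuch and Kleinberg, 2008), and weighted representative families (Fomin et al., 2016).

Section 2 formulates the problem, and Section 3 states the algorithms and results. Section 4 works out an example and Section 5 concludes. The main proofs are in Section 6 and the remaining ones in Section 7.

## 2. Assumptions and Problem Formulation

The plant and its cost are

$$x_{t+1}=A_*x_t+B_*u_t+\phi_t+\omega_t,\qquad x_0=0,\qquad c_t=x_t^\top Q_*x_t+u_t^\top R_*u_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $Q_*,R_*\succ0$. The state is observed, $\omega$ is the noise, and $\phi$ is the effect of the faulty actuators. Put $z_t=(x_t,u_t)$ and call $\xi_t=\phi_t+\omega_t$ the *residual*. For a time interval $I$, let $\|z\|_I^2=\sum_{t\in I}\|z_t\|^2$, and let $\|z\|_2$ be this norm over all times. We write $u(F)$ for the components of $u$ in $F\subseteq\{1,\dots,d\}$.

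**Assumption 1 (Faults).** A number $\eta\ge1$ and a family $\mathcal F$ of nonempty sets of actuators are known. For some unknown $F\in\mathcal F$,

$$\|\phi\|_{[0,t]}\le\eta\,\|u(F)\|_{[0,t]}\qquad\text{for all }t. \tag{2}$$

Apart from this, $\phi_t$ may depend in any way on the states, inputs and noise up to time $t$.

A *mode* is a set $\mathcal B$ of actuators. Let $B_*^{\mathcal B}$ contain the corresponding columns of $B_*$, and put $\Theta_*^{\mathcal B}=[A_*\ B_*^{\mathcal B}]$. The mode is *stabilizing* if this pair is stabilizable.

For $L\ge2$, let $\mathcal S_L$ be the set of $\Theta=[A\ B]$, of the dimensions at hand, with $\|\Theta\|_F\le L$ and with a gain $K=K(\Theta)$ that has the following property. Every solution of $x_{t+1}=(A+BK)x_t+e_t$ satisfies

$$\|(x,Kx)\|_{[0,t]}^2\le L^2\big(\|x_0\|^2+\|e\|_{[0,t-1]}^2\big)\qquad\text{for all }t. \tag{3}$$

**Assumption 2 (Side information).** The complement of each $F\in\mathcal F$ is stabilizing. The controller knows the list of stabilizing modes, and a number $L\ge2$ such that $\Theta_*^{\mathcal B}\in\mathcal S_L$ for all of them.

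Such an $L$ exists for every plant, and controllability is not required. In the notation of Chekan et al. (2021), their side information places a mode in $\mathcal S_L$ with $L=\max\{2,s,\sqrt{1+\kappa^2}/(1-\Upsilon)\}$. Section 3.3 dispenses with the list.

**Definition 3.** Let $\chi$ be the least number of stabilizing modes such that every $F\in\mathcal F$ is disjoint from one of them.

A *schedule of period* $r>0$ is an $r$-periodic map $p\mapsto\mathcal B(p)$ from $\mathbb R$ to the stabilizing modes, such that every $F\in\mathcal F$ is disjoint from $\mathcal B(p)$ throughout some interval $[p_F,p_F+1)$. For $\chi\ge2$, let $\chi_c$ be the least period of a schedule.

If $\chi=1$, one mode avoids all faults and $\eta$ plays no role. **We assume $\chi\ge2$ from now on.** The least period then exists, and $\chi-1<\chi_c\le\chi$ (Lemma 14).

Our upper bounds control $\|z\|_2$, and our lower bounds apply to the smaller quantity $\sup_t\|x_t\|$. The results therefore describe both the peak state and the square root of the total cost. We use the constants

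$$D=n+d,\qquad \Lambda=L^{4D+6},\qquad G=L^{8D+7},\qquad C_*=8G^2L,\qquad c_*=2\sqrt{nd}\,\|B_*\|.$$

None of them depends on $\eta$.

## 3. Overview of Proposed Strategy

The strategy has two layers. Algorithm 1 learns and controls in one mode until no admissible model explains the data. Algorithm 2 then reads the next mode from a schedule. It never tries to identify the faulty actuators. We do not address computational complexity.

**Algorithm 1: Mode trial**

*Inputs:* a mode $\mathcal B$, a start time $t_1$, and a level $\rho>0$ with $\rho\ge\|x_{t_1}\|$.

Write $z_k^{\mathcal B}=(x_k,u_k(\mathcal B))$. For $t=t_1,t_1+1,\dots$:

1. Form $\mathcal C_t=\{\Theta\in\mathcal S_L:\sum_{k=t_1}^{t-1}\|x_{k+1}-\Theta z_k^{\mathcal B}\|^2\le\rho^2\}$. If it is empty, stop without applying an input.
2. If $t=t_1$, or if $\sum_{k=\tau}^{t-1}\|x_{k+1}-\tilde\Theta z_k^{\mathcal B}\|^2>\Lambda^2\rho^2$, choose any $\tilde\Theta\in\mathcal C_t$ and set $\tau=t$.
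3. Apply $u_t(\mathcal B)=K(\tilde\Theta)x_t$, and zero on the other actuators.

**Algorithm 2: Switching on an energy clock**

*Inputs:* a map $\mathcal B(\cdot)$ from $\mathbb R$ to modes, a unit $\rho_0>0$, and a start time $t_0$.

1. Put $\beta=C_*\eta$. Apply $u_t=0$ until the state is nonzero.
2. At the current time $t$, set $\rho=(\|z\|_{[t_0,t-1]}^2+\|x_t\|^2)^{1/2}$.
3. Run Algorithm 1 with level $\rho$ and mode $\mathcal B(\log_\beta(\rho/\rho_0))$. If it stops, return to step 2.

### 3.1 Main steps of Algorithm 1

The set $\mathcal C_t$ is a confidence set for the hypothesis that the residual has norm at most $\rho$. The model is replaced only after a prediction error far above $\rho$, which keeps the number of replacements below $2D$. The resulting bound holds whether or not the hypothesis is true.

**Lemma 4.** Whatever states it observes, Algorithm 1 satisfies

$$\rho^2+\|z\|_{[t_1,t]}^2\le G^2\rho^2$$

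at every time $t$ at which it applies an input. If $\Theta_*^{\mathcal B}\in\mathcal S_L$, it stops at time $t$ only if $\|\xi\|_{[t_1,t-1]}>\rho$.

### 3.2 Main steps of Algorithm 2

A faulty actuator used at level $\rho$ can later produce a residual of order $\eta\rho$. It must therefore rest while the level grows by a factor of order $\eta$. That is one unit on the clock, and a schedule gives each fault set such a rest once per period.

If a bound $W$ on the noise is known, the clock can be aligned with it. Given modes $\mathcal B_1,\dots,\mathcal B_k$, the *list version* of Algorithm 2 takes $\rho_0=8GLW$ and $\mathcal B(p)=\mathcal B_j$ for $p\in[j-2,j-1)$, extended with period $k$.

Our main result is that both versions have the optimal exponent.

**Theorem 5.** Let Assumptions 1 and 2 hold, with $\chi\ge2$.

1. *(Unknown noise level.)* Algorithm 2, with $t_0=0$, $\rho_0=1$ and a schedule of period $\chi_c$, guarantees
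$$\|z\|_2\le C_*(C_*\eta)^{\chi_c}\,\|\omega\|_2 .$$
Conversely, let $\eta\ge4c_*$. If a deterministic controller guarantees $\sup_t\|x_t\|\le\Gamma\|\omega\|_2$ for all $F$, $\phi$ and $\omega$, then
$$\Gamma\ge\frac14\Big(\frac{\eta}{4c_*}\Big)^{\chi_c}.$$

2. *(Known noise level.)* Suppose that $\|\omega\|_2\le W$ with $W>0$ known. The list version, with $t_0=0$ and the $\chi$ modes of Definition 3, guarantees
$$\|z\|_2\le C_*(C_*\eta)^{\chi-1}W.$$
Conversely, let $\eta\ge c_*$. For every deterministic controller there are admissible $F$, $\phi$ and $\omega$ with
$$\sup_t\|x_t\|\ge(\eta/c_*)^{\chi-1}W.$$

Both lower bounds hold even if the controller knows $A_*$ and $B_*$.

The lower bounds use faults that vary in time and have memory. We do not claim them for memoryless or time-invariant faults.

### 3.3 Determining the optimal modes

The next theorem describes which exponents occur and how they fall as actuators are added.

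**Theorem 6.** Let $f\ge1$.

1. If every fault set has at most $f$ elements, then $\chi\le\binom{n+f}{f}$, whatever the value of $d$.
2. Let $A_*=aI$ with $a\ge1$, let any $n$ columns of $B_*$ be independent, and let $\mathcal F$ consist of all sets of $f$ actuators. If $d=n+f$, then $\chi_c=\chi=\binom{n+f}{f}$. If $d\ge n(f+1)$, then $\chi=f+1$.
3. For every graph with at least one edge, there is a plant with a single faulty actuator whose $\chi$ and $\chi_c$ are the chromatic and circular chromatic numbers of the graph. In particular, every rational number $\ge2$ occurs as $\chi_c$.

Large transients do not require a large $\eta$, and random exploration does not prevent them.

**Proposition 7.** Let $A_*=aI_n$ with $a\ge1$ and $B_*=[I_n\ I_n]$. Let $\mathcal F$ consist of the sets with exactly one actuator from each pair $\{l,n+l\}$, and let $\eta\ge16$. For every randomized controller there are $F\in\mathcal F$ and causal rules for admissible $\phi$ and $\omega$, with $\|\omega\|_2\le1$, such that with probability at least $1/2$,

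$$\sup_t\|x_t\|\ge2^{\lfloor e^{n/8}/2\rfloor}.$$

Suppose now that the stabilizing modes are not known. Trying the complement of every set of $f$ actuators would take $\binom df$ modes. Algorithm 3 builds a list of at most $\binom{n+f}{f}$ modes from data, although the faulty actuators can falsify their part of the data. For a set $J$ of vectors, $\operatorname{vol}(J)$ is the $|J|$-dimensional volume that they span, with $\operatorname{vol}(\emptyset)=1$.

**Algorithm 3: Find a short list of modes**

*Inputs:* $L$, $f$, $\eta$ and $W$.

Put $\epsilon=1/(2L(n+2)\sqrt d)$ and $E_t=W+\eta\|u\|_{[0,t-1]}+\|x_t\|$.

1. For $i=1,\dots,d$: at the current time $t$, apply $u_t=\alpha e_i$ with $\alpha=(n+1)L^nE_t/\epsilon$, followed by $n-1$ zero inputs. Record $v_{i,k}=x_{t+k+1}/\alpha$ for $0\le k<n$.
2. For each $F'$ with $|F'|\le f$, find a set $J(F')$ of vectors $v_{i,k}$ with $i\notin F'$ that maximizes the score $\epsilon^{-|J|}\operatorname{vol}(J)$. Let $\mathcal B(F')$ be the set of actuators that occur in it.
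3. Visit the sets $F'$ in order of decreasing score. Add $\mathcal B(F')$ to the list if no mode already listed is disjoint from $F'$.

**Theorem 8.** Suppose only that $\|[A_*\ B_*]\|_F\le L$, that $\|\omega\|_2\le W$, and that (2) holds for some $F$ with $|F|\le f$ and $\Theta_*^{F^c}\in\mathcal S_L$. Run Algorithm 3. Then run the list version of Algorithm 2 from the current time $t$, with noise bound $E_t$ and a suitable constant $L'=L'(n,d,L)$ in place of $L$. This guarantees

$$\|z\|_2\le C(n,d,f,L)\,\eta^{\binom{n+f}{f}-1+d}\,W.$$

If $f\ge1$, $d\ge n+f$ and $L$ is large enough, no deterministic controller has an exponent below $\binom{n+f}{f}-1$ on this class.

### 3.4 Regret bound

Let the $\omega_t$ now be independent $\mathcal N(0,I)$ vectors. Let $K_*$ and $J_*$ be the optimal LQ gain and average cost with all actuators and no faults, and put

$$\mathcal R_T=\sum_{t=0}^T(c_t-J_*).$$

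A family of controllers, indexed by $T$, has *sublinear regret* if $\mathbb P(\mathcal R_T>\varepsilon T)\to0$ for every $\varepsilon>0$ when $\phi\equiv0$.

Without a regret requirement, Theorem 5(2) gives a state bound of order $\eta^{\chi-1}\sqrt T$ with high probability. Minimizing regret as well costs exactly one more power of $\eta$.

**Theorem 9.** Let Assumptions 1 and 2 hold, with $\chi\ge2$.

1. Let $\mathcal A$ be any algorithm that, when $\phi\equiv0$, has $\mathcal R_T\le\bar{\mathcal R}_T\le T$ with probability at least $1-\delta$. There is a controller with the same guarantee that, under every admissible fault, satisfies
$$\|z\|_{[0,T]}\le C\eta^{\chi}\sqrt T$$
with probability at least $1-e^{-nT/2}$. The constant $C$ does not depend on $\eta$ or $T$.

2. Suppose that every row of $K_*$ has norm at least $\kappa_0>0$, and let $\eta\ge2c_*$. Consider any controllers with sublinear regret. They may be randomized and may know the plant. For all large $T$ there are $F\in\mathcal F$ and an admissible fault such that, with probability at least $1/(2|\mathcal F|)$,
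$$\max_{t\le T}\|x_t\|\ge\frac{\kappa_0\eta}{10}\Big(\frac{\eta}{2c_*}\Big)^{\chi-1}\sqrt T .$$

For example, $\mathcal A$ may be the $\tilde{\mathcal O}(\sqrt T)$ algorithm of Lale et al. (2022), under its own assumptions.

## 4. Numerical Example

Take $n=d=5$ and $A_*=\operatorname{diag}(2,3,4,5,6)$. Let state $j$ be driven by actuators $j$ and $j+1$, modulo 5, and let one actuator be faulty. A mode is stabilizing exactly when it does not omit two neighbors on the pentagon. Hence at most two actuators can rest at once, and $\chi=3$.

Each of the five actuators must rest for one unit per period, so $\chi_c\ge5/2$. The following schedule attains this value.

| Clock $p$ | $[0,\frac12)$ | $[\frac12,1)$ | $[1,\frac32)$ | $[\frac32,2)$ | $[2,\frac52)$ |
|---|---|---|---|---|---|
| Resting actuators | 1, 3 | 3, 5 | 5, 2 | 2, 4 | 4, 1 |

The optimal gain is therefore $\Theta(\eta^{5/2})$. It uses five modes with overlapping rests, whereas a schedule with only three modes needs period 3. With a known noise level, the optimal peak is $\Theta(\eta^2W)$.

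## 5. Conclusion

When an unknown set of actuators drives norm-bounded dynamics, switching between modes attains the optimal exponent of the state's growth. Under the conditions of Theorems 5 and 9, that exponent is $\chi-1$ with a known noise level, $\chi_c$ with an unknown one, and $\chi$ when regret must also be sublinear. It depends on the plant only through the list of stabilizing modes.

We leave open the additive gap of $d$ in Theorem 8, and the exponents for faults that are time-invariant or have fading memory.

## 6. Analysis

### 6.1 Stabilization via switching (upper bounds of Theorem 5)

The following lemma says that the clock cannot pass the end of a rest that lies above the noise level.

**Lemma 10.** Let $\|[A_*\ B_*]\|_F\le L$, and run Algorithm 2 from time $t_0$. Suppose that, for some set $F$, some $W>0$ and some $T\le\infty$,

$$\|x_{t_0}\|\le W,\qquad \|\xi\|_{[t_0,t]}\le W+\eta\|u(F)\|_{[t_0,t]}\quad(t_0\le t<T). \tag{4}$$

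Let $Y\ge8GLW$. Suppose that every level in $[Y/\beta,Y)$ selects a mode $\mathcal B$ with $\mathcal B\cap F=\emptyset$ and $\Theta_*^{\mathcal B}\in\mathcal S_L$. Then $\|z\|_{[t_0,T]}\le GY$.

*Proof.* The levels are nondecreasing. By Lemma 4 and the definition of the level,

$$\|z\|_{[t_0,t]}\le G\rho\quad\text{throughout a trial of level }\rho. \tag{5}$$

It therefore suffices to show that every trial started by time $T$ has level below $Y$. The first level is at most $W$ by (4), since no input precedes it.

Suppose that a trial of level $\rho<Y$ stops at time $t\le T$. So far, the actuators in $F$ have been used only in trials of level below $Y/\beta$. Hence (5) gives $\|u(F)\|_{[t_0,t-1]}\le GY/\beta$, and (4) gives

$$\|\xi\|_{[t_0,t-1]}\le W+\frac{\eta GY}{\beta}\le\frac{Y}{4GL}.$$

If $\rho\ge Y/\beta$, the second part of Lemma 4 now yields $\rho<Y/(4GL)$. If $\rho<Y/\beta$, the same bound holds because $\beta\ge4GL$. By (5), $\|z\|_{[t_0,t-1]}\le Y/(4L)$, and by (1), $\|x_t\|\le Y/4+Y/(4GL)$. The next level is at most the sum of these two bounds, which is below $Y$. ∎

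For Theorem 5(1), take $W=\|\omega\|_2$. If $W=0$, the trajectory is zero. Otherwise (4) follows from (2). Let $Y$ be the smallest number of the form $\beta^{p_F+1+k\chi_c}$, with $k\in\mathbb Z$, that is at least $8GLW$. Then $Y\le8GLW\beta^{\chi_c}$, and Lemma 10 gives the claim.

For the list version with $k$ modes, suppose that (4) holds and that some $\mathcal B_j$ is disjoint from $F$, with $\Theta_*^{\mathcal B_j}\in\mathcal S_L$. Taking $Y=\rho_0\beta^{j-1}$ gives

$$\|z\|_{[t_0,T]}\le C_*(C_*\eta)^{k-1}W. \tag{6}$$

With $k=\chi$, this is the upper bound of Theorem 5(2).

### 6.2 Forcing a mode (lower bound of Theorem 5(2))

The controller is affected only by the sum $\xi=\phi+\omega$. We may therefore construct $\xi$ first, and afterwards choose $F$ and split $\xi$ into fault and noise. The basic step makes any controller spend energy on every actuator of some stabilizing mode.

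**Lemma 11.** Fix $\rho,X>0$, a time and a state. There is a causal rule that chooses $\xi$ on an interval $I$ starting at that time, called an *epoch*, with

$$\|\xi\|_I\le\rho,\qquad |I|\le n\lceil25nX^2/\rho^2\rceil.$$

For every input sequence, either the epoch ends with $\|x\|>X$, or there is a stabilizing mode $\mathcal B$ with $\|u(i)\|_I\ge\rho/c_*$ for all $i\in\mathcal B$.

*Proof.* Put $\sigma=\rho/\sqrt n$ and $N=\lceil25X^2/\sigma^2\rceil$. Start with $\mathcal B=\emptyset$, and repeat the following round while $\mathcal B$ is not stabilizing.

By the Hautus test, there are a unit vector $y\in\mathbb C^n$ and $|\lambda|\ge1$ with $y^*A_*=\lambda y^*$ and $y^*B_*^{\mathcal B}=0$. Let $t$ be the current time, let $g_k=\lambda^{-k-1}$ for $0\le k<N$, and let $b_i$ be the columns of $B_*$. Then

$$\lambda^{-N}y^*x_{t+N}=y^*x_t+\sum_kg_k\,y^*\xi_{t+k}+\sum_i(y^*b_i)\sum_kg_k\,u_{t+k}(i).$$

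The first sum is a complex linear form in the real vector $(\xi_t,\dots,\xi_{t+N-1})$, and its coefficient vector has norm $\|g\|$. The real or the imaginary part of that vector has norm at least $\|g\|/\sqrt2$. Choose the residual parallel to this part, with norm $\sigma$. For one choice of its sign,

$$\Big|y^*x_t+\sum_kg_k\,y^*\xi_{t+k}\Big|\ge\sigma\|g\|/\sqrt2 .$$

If $\|x_{t+N}\|>X$, end the epoch. Otherwise, since $|\lambda|^N\|g\|\ge\sqrt N$, we have $|\lambda^{-N}y^*x_{t+N}|\le\sigma\|g\|/5$. The Cauchy–Schwarz inequality then gives

$$\sum_i|y^*b_i|\,\|u(i)\|_{[t,t+N-1]}\ge\sigma/2. \tag{7}$$

Because $\sum_i|y^*b_i|\le\sqrt d\,\|B_*\|$, some actuator $i$ has $y^*b_i\ne0$ and $\|u(i)\|_{[t,t+N-1]}\ge\rho/c_*$. Add it to $\mathcal B$.

The vector $y$ annihilates the previous reachable subspace but not $b_i$, so that subspace grows. There are thus at most $n$ rounds. ∎

**Lemma 12.** Let $\eta\ge c_*$, $\rho>0$ and $X=(\eta/c_*)^{\chi-1}\rho$. From any time $t_0$ and any state, a causal choice of $\xi$ drives the state to norm at least $X$, within a number of steps that is bounded independently of $\rho$. The residual splits as $\xi=\xi'+\xi''$, with disjoint supports and $\|\xi'\|_2\le\rho$. For every input sequence there is $F\in\mathcal F$ with

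$$\|\xi''\|_{[t_0,t]}\le\eta\|u(F)\|_{[t_0,t]}\quad\text{for all }t.$$

*Proof.* Run epochs $j=0,\dots,\chi-2$ with sizes $(\eta/c_*)^j\rho$, and stop if one ends with $\|x\|>X$. If none does, add one step whose residual has norm $X$ and is aligned with $A_*x_t+B_*u_t$. Let $\xi'$ be the residual of epoch 0.

The epochs produce at most $\chi-1$ stabilizing modes. By the definition of $\chi$, some $F$ meets all of them. For each epoch $I_j$ that produces a mode, we then have $\eta\|u(F)\|_{I_j}\ge(\eta/c_*)^{j+1}\rho$. This bounds the residual of the next epoch or of the final step. Summing squares proves the inequality. ∎

Take $t_0=0$, $\rho=W$, $\omega=\xi'$ and $\phi=\xi''$. This proves the lower bound of Theorem 5(2).

### 6.3 Extracting a schedule (lower bound of Theorem 5(1))

Let a deterministic controller guarantee $\sup_t\|x_t\|\le\Gamma\|\omega\|_2$. The first step shows that $\Gamma\ge1$. Put

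$$m=\lfloor\log_2(\eta/c_*)\rfloor-1\ge1,\qquad q=\lfloor\log_2\Gamma\rfloor+2 .$$

We construct a schedule of period $q/m$.

**Step 1: a sequence of modes.** Run consecutive epochs $j=0,1,2,\dots$ of Lemma 11, with $\rho=2^j$ and $X=2^{j+1}\Gamma$. Up to the end of epoch $j$, the residual has norm below $2^{j+1}$ and could be pure noise. The state therefore cannot exceed $X$, and every epoch produces a stabilizing mode $\mathcal B_j$.

Fix $F\in\mathcal F$. Call $j$ a *hit* if $\mathcal B_j$ meets $F$. At all times after such an epoch,

$$\eta\|u(F)\|_{[0,t]}\ge\eta2^j/c_*\ge2^{j+m+1}. \tag{8}$$

Call $j$ *free* if none of $j,\dots,j+m-1$ is a hit.

**Step 2: any $q$ consecutive indices contain a free one.** Suppose that none of $j,\dots,j+q-1$ is free. Let $j_0<\dots<j_k$ be the hits in $[j,j+q+m-2]$. Then

$$j_0\le j+m-1,\qquad j_k\ge j+q-1,\qquad j_{l+1}-j_l\le m.$$

Declare the residual of the epochs up to $j_0$ to be noise, so that $\|\omega\|_2<2^{j_0+1}$. Declare the residual of epochs $j_0+1,\dots,j_k$ to be fault. After epoch $j_k$, apply one fault of norm $2^{j_k+m}$, aligned with $A_*x_t+B_*u_t$, and nothing afterwards.

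This fault is admissible. During epochs $j_l+1,\dots,j_{l+1}$, its accumulated norm is below $2^{j_l+m+1}$. After the last step, it is below $2^{j_k+m+1}$. In both cases (8) gives (2).

The controller is deterministic, so it repeats its inputs through epoch $j_k$, and the state then reaches norm at least $2^{j_k+m}$. Hence

$$\Gamma\ge2^{j_k+m-j_0-1}\ge2^{q-1}>\Gamma,$$

a contradiction.

**Step 3: closing the sequence into a circle.** For an integer $i$, let $\bar i\in\{q,\dots,2q-1\}$ be congruent to $i$ modulo $q$. Define

$$\mathcal B(p)=\mathcal B_{\bar i}\qquad\text{with } i=\lfloor mp\rfloor.$$

This map has period $q/m$ and does not depend on $F$.

Let $s$ be the first free index in $\{q,\dots,2q-1\}$. We show that $\bar i$ is not a hit when $s\le i\le s+m-1$. This is immediate if $i\le2q-1$. Otherwise $q\le\bar i\le s-q+m-1$. By Step 2 there is a free index $s'\in[s-q,s-1]$, and $s'<q$ by the choice of $s$. Thus $s'\le\bar i\le s'+m-1$, and again $\bar i$ is not a hit.

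It follows that $\mathcal B(p)$ is disjoint from $F$ on $[s/m,s/m+1)$. Since $F$ was arbitrary, $\mathcal B(\cdot)$ is a schedule, and so $q\ge m\chi_c$. Therefore

$$\log_2\Gamma\ge q-2\ge\chi_c\log_2\frac{\eta}{4c_*}-2 .$$

This completes the proof of Theorem 5. ∎

### 6.4 Regret bound analysis (proof of Theorem 9)

**Upper bound.** Let $\underline\lambda$ and $\bar\lambda$ be the extreme eigenvalues of $\operatorname{diag}(Q_*,R_*)$. By (3), $J_*\le nL^2\bar\lambda$. Thus $\mathcal R_T\le T$ implies $\|z\|_{[0,T]}\le W_1$, where

$$W_1^2=T(1+2nL^2\bar\lambda)/\underline\lambda .$$

Follow $\mathcal A$ until the first time $t_0$ at which its proposed input would make $\|z\|_{[0,t_0]}>W_1$. From that time, run the list version with the $\chi$ modes of Definition 3 and

$$W=(L+\eta)W_1+2\sqrt{nT}.$$

When $\phi\equiv0$ and $\mathcal A$ meets its guarantee, the handover never occurs, so the regret bound is preserved.

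By Gaussian concentration, $\|\omega\|_{[0,T-1]}\le2\sqrt{nT}$ with probability at least $1-e^{-nT/2}$. On this event, (1) and (2) imply (4). By (6),

$$\|z\|_{[0,T]}\le W_1+C_*(C_*\eta)^{\chi-1}W\le C\eta^\chi\sqrt T .$$

**Lower bound.** We first show that, when $\phi\equiv0$, every actuator receives energy of order $T$. Let $P_t$ and $K_t$ be the finite-horizon Riccati matrices and gains, with $P_{T+1}=0$. Put $H_t=R_*+B_*^\top P_{t+1}B_*$. Completing squares gives

$$\sum_{t=0}^Tc_t=\sum_{t=0}^T\Big(\|u_t-K_tx_t\|_{H_t}^2+\omega_t^\top P_{t+1}\omega_t+2\omega_t^\top P_{t+1}(A_*x_t+B_*u_t)\Big).$$

The $P_t$ are bounded, and $\operatorname{tr}P_t\to J_*$ and $K_t\to K_*$ as $T-t\to\infty$. The second terms therefore sum to $TJ_*+o(T)$ in probability.

The third terms form a martingale. Discard those from the first time at which the accumulated cost exceeds $(T+1)(J_*+1)$. The remaining sum has variance $\mathcal O(T)$. By sublinear regret, with probability tending to one nothing is discarded and $\|x\|_{[0,T]}^2=\mathcal O(T)$. Since $H_t\succeq R_*$, it follows that

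$$\sum_{t\le T/2}\|u_t-K_*x_t\|^2=o(T)\quad\text{in probability}.$$

Given the past, each component of $K_*x_t$, for $t\ge1$, is Gaussian with variance at least $\kappa_0^2$. Its modulus exceeds $\kappa_0/2$ with conditional probability at least $0.6$. By Azuma's inequality, with probability tending to one this happens at least $T/4$ times before $t_0=\lfloor T/2\rfloor+1$. Hence, with probability tending to one,

$$\|u(i)\|_{[0,t_0-1]}\ge\kappa_0\sqrt T/5\qquad\text{for every actuator }i. \tag{9}$$

Keep $\phi=0$ before $t_0$. Then use the rule of Lemma 12, with $\eta/2$ in place of $\eta$ and $\rho=\eta\kappa_0\sqrt T/10$, setting $\phi_t=\xi_t-\omega_t$ while it runs. Its duration is bounded independently of $T$. It therefore ends before $T$, and with probability tending to one the noise during it has norm at most $\rho$. On this event and (9), the set $F$ of Lemma 12 satisfies

$$\|\phi\|_{[0,t]}^2\le2\|\xi\|_{[t_0,t]}^2+2\rho^2\le4\rho^2+\eta^2\|u(F)\|_{[t_0,t]}^2\le\eta^2\|u(F)\|_{[0,t]}^2$$

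while the rule runs, and $\phi=0$ afterwards.

The rule does not depend on $F$. For large $T$, some fixed $F$ thus makes it admissible with probability at least $1/(2|\mathcal F|)$. For this $F$, let the fault follow the rule as long as (2) permits, and vanish afterwards. With the stated probability, the state reaches $(\eta/2c_*)^{\chi-1}\rho$. ∎

## 7. Appendix

### 7.1 Technical lemmas

**Lemma 13 (Frankl, 1982).** Let $(S_k,F_k)$, $1\le k\le N$, be pairs of disjoint sets with $|S_k|\le n$ and $|F_k|\le f$. If $S_j\cap F_k\ne\emptyset$ whenever $j<k$, then $N\le\binom{n+f}{f}$.

The statement for sets of sizes exactly $n$ and $f$ implies this one, by padding with new elements.

**Lemma 14.** If $\chi\ge2$, a schedule of least period exists, and $\chi-1<\chi_c\le\chi$.

*Proof.* Using the $\chi$ modes for one unit each gives a schedule of period $\chi$. In a schedule of period $r$, every interval $[p_F,p_F+1)$ contains one of $0,1,\dots,\lceil r\rceil-1$ modulo $r$. Hence $\chi\le\lceil r\rceil$, that is, $r>\chi-1$.

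Take schedules whose periods decrease to the infimum $r$. After passing to a subsequence, their points $p_F$, reduced modulo the period, converge. Using the limits, let $\mathcal B(p)$ be the complement of the union of all $F$ with $p\in[p_F,p_F+1)+r\mathbb Z$.

For small $\varepsilon>0$, the point $p+\varepsilon$ is interior to each of these intervals. Any schedule late enough in the sequence therefore avoids all these $F$ at $p+\varepsilon$. So $\mathcal B(p)$ contains a stabilizing mode and is itself stabilizing. Thus $\mathcal B(\cdot)$ is a schedule of period $r$. ∎

### 7.2 Confidence sets (proof of Lemma 4)

The prediction errors of $\Theta_*^{\mathcal B}$ are the residuals $\xi_k$. This proves the second claim.

For the first, fix a time $t$ at which an input is applied, and choose $\Theta^\circ\in\mathcal C_t$. Let $t_1=\tau_1<\dots<\tau_M\le t$ be the times at which the models $\tilde\Theta_1,\dots,\tilde\Theta_M$ were chosen. Put $\tau_{M+1}=t+1$, $Z_0=0$ and $Z_j=\|z\|_{[\tau_j,\tau_{j+1}-1]}$.

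The errors of $\tilde\Theta_j$ on $[\tau_j,\tau_{j+1}-2]$ have norm at most $\Lambda\rho$. By (3), $Z_j\le L(\|x_{\tau_j}\|+\Lambda\rho)$. The model $\Theta^\circ$ shows that $\|x_{\tau_j}\|\le LZ_{j-1}+\rho$. Thus $Z_j\le L^2Z_{j-1}+2L\Lambda\rho$. Since $L\ge2$, this gives $Z_j\le\frac43\Lambda\rho L^{2j}$, and

$$\rho^2+Z_1^2+\dots+Z_j^2\le2\Lambda^2L^{4j}\rho^2. \tag{10}$$

Let $V_j=I+\rho^{-2}\sum_{t_1\le k<\tau_j}z_k^{\mathcal B}(z_k^{\mathcal B})^\top$. For $j<M$, put $\Delta=\tilde\Theta_j-\Theta^\circ$. Both models lie in $\mathcal C_{\tau_j}$, so

$$\operatorname{tr}(\Delta V_j\Delta^\top)\le4L^2+4\le5L^2 .$$

The replacement at $\tau_{j+1}$ gives $\operatorname{tr}(\Delta V_{j+1}\Delta^\top)\ge(\Lambda-1)^2$. As $V_{j+1}\succeq V_j$,

$$\frac{\det V_{j+1}}{\det V_j}\ge\lambda_{\max}(V_j^{-1}V_{j+1})\ge\frac{(\Lambda-1)^2}{5L^2}\ge\frac{\Lambda^2}{L^5}.$$

If $M>2D$, this and (10) imply

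$$(\Lambda^2L^{-5})^{2D}\le\det V_{2D+1}\le(2\Lambda^2L^{8D})^D.$$

Then $\Lambda^2\le2L^{8D+10}$, which contradicts $\Lambda^2=L^{8D+12}$. So $M\le2D$, and (10) gives the bound $2L^{16D+12}\rho^2\le G^2\rho^2$. ∎

### 7.3 Proofs of Theorem 6 and Proposition 7

*Proof of Theorem 6.*

(1) Every stabilizing mode contains one with at most $n$ actuators: keep only those that enlarge the reachable subspace. While some $F\in\mathcal F$ meets all modes chosen so far, choose such a small mode inside its complement. By Lemma 13, this stops after at most $\binom{n+f}{f}$ choices.

(2) Here a mode is stabilizing exactly when it has at least $n$ actuators. If $d=n+f$, no stabilizing mode avoids two different fault sets. Each fault set therefore needs its own mode, and the rest intervals are disjoint modulo the period. If $d\ge n(f+1)$, there are $f+1$ disjoint stabilizing modes, and every fault set misses one of them. Any $f$ stabilizing modes are all met by some fault set.

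(3) Use one actuator for each vertex and one state for each edge. Let $A_*$ be diagonal with distinct entries above 1, let $B_*$ be the edge–vertex incidence matrix, and let $\mathcal F$ consist of the singletons. By the Hautus test, a mode is stabilizing exactly when its complement is an independent set. So $\chi$ is the chromatic number.

A schedule of period $r$ amounts to placing unit arcs on a circle of length $r$, one for each vertex, so that adjacent vertices receive disjoint arcs. The least such $r$ is the circular chromatic number. Every rational number $\ge2$ is the circular chromatic number of some graph (Vince, 1988). ∎

*Proof of Proposition 7.* Put $k=\lfloor e^{n/8}/2\rfloor$ and $X=2^k$. For $j=0,\dots,k-1$, let epoch $j$ consist of one round from the proof of Lemma 11. Run it in all coordinates at once, with $y=e_l$ and $\sigma=2^j/\sqrt n$ in coordinate $l$. Its residual has norm $2^j$. Stop if an epoch ends with $\|x\|>X$. Otherwise finish with one aligned residual of norm $X$.

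By (7), an epoch that does not stop the process has, in each pair, an actuator whose input norm is at least $2^j/(4\sqrt n)$. Mark one such actuator in each pair.

Draw $F$ uniformly, independently of this process. By Hoeffding's inequality, $F$ contains fewer than $n/4$ of the marks of a given epoch with probability at most $e^{-n/8}$. Otherwise $\|u(F)\|\ge2^j/8$ on that epoch, so $\eta\|u(F)\|\ge2^{j+1}$ covers the next residual.

Declare the residual of epoch 0 (or the single step, if $k=0$) to be noise, and the rest to be fault. By a union bound, (2) holds throughout with probability at least $1/2$. The same is then true for some fixed $F$. For that $F$, let the fault vanish as soon as (2) would fail. ∎

### 7.4 Proof of Theorem 8

**Probing.** Each probe multiplies $E_t$ by at most a constant times $\eta$. At the end, $E_t$ and $\|z\|_{[0,t-1]}$ are $\mathcal O(\eta^dW)$. From that time on, (4) holds with $E_t$ in place of $W$.

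If $i\notin F$, no faulty actuator is used during probe $i$. The initial state and each residual of that probe then have norm at most the value of $E_t$ at its start. By the choice of $\alpha$,

$$\|v_{i,k}-A_*^kb_i\|\le\epsilon\qquad(i\notin F,\ 0\le k<n). \tag{11}$$

**The list.** Each $J(F')$ has positive volume, so $|\mathcal B(F')|\le n$. By Lemma 13, the list has at most $\binom{n+f}{f}$ modes.

By the order of the visit, some listed mode $\mathcal B=\mathcal B(F')$ is disjoint from the true $F$ and has a score at least that of $F$. Its set $J=J(F')$ is therefore also a maximizer for $F$.

For $i\notin F$, write $v_{i,0}=\sum_{v\in J}a_vv+e$ with $e$ orthogonal to $J$. Adding $v_{i,0}$ to $J$ cannot raise the score, so $\|e\|\le\epsilon$. Exchanging it for $v$ cannot raise the score, so $|a_v|\le1$.

By (11), $b_i$ is within $(n+2)\epsilon$ of a combination $\tilde b_i$ of the vectors $A_*^kb_j$, with $j\in\mathcal B$, $k<n$ and coefficients in $[-1,1]$. The matrix $\tilde B$ with columns $\tilde b_i$ satisfies $\|\tilde B-B_*^{F^c}\|\le1/(2L)$.

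Let $K=K(\Theta_*^{F^c})$, so that $\|K\|\le L$. Apply (3) with $e_t=(\tilde B-B_*^{F^c})Kx_t$ and absorb this term on the left. This gives

$$\sum_{t\ge0}\|(A_*+\tilde BK)^tx\|^2\le\tfrac43L^2\|x\|^2\qquad\text{for all }x. \tag{12}$$

**A uniform constant.** For each of the finitely many choices of dimensions, consider all pairs of Frobenius norm at most $L$ that admit such coefficients and a gain $\|K\|\le L$ satisfying (12). They form a compact set.

Each of these pairs is stabilizable. Indeed, a left eigenvector with $|\lambda|\ge1$ that annihilated its input matrix would also annihilate $\tilde B$, contradicting (12). By the absorption argument above, every stabilizable pair has a neighborhood inside some $\mathcal S_{L'}$. Compactness gives one constant $L'=L'(n,d,L)\ge L$ with $\Theta_*^{\mathcal B}\in\mathcal S_{L'}$. The upper bound now follows from (6).

**Lower bound.** Take the plant of Theorem 6(2) with $n+f$ actuators, keep its fault sets, and add $d-n-f$ zero columns. It belongs to the class when $L$ is large, and it has $\chi=\binom{n+f}{f}$. Theorem 5(2) completes the proof. ∎
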